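# Exploiting Quantal Opponents Who Learn: The Limits of Commitment in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantal Stackelberg equilibrium (QSE) is the best fixed strategy against an opponent who knows that strategy and responds noisily. The usual justification is that the opponent can learn the strategy by observation. An opponent who learns, however, can also be misled. We ask whether QSE is still the most a rational player can earn in a repeated zero-sum game when the opponent responds to a weighted average of her past pure plans. We fix the response function and let the length of the memory grow. Our results are: (1) if the opponent is logit, moves at most once per play, and forgets at a log-convex (e.g., exponential or power-law) rate, the long-run value tends to the QSE value; (2) for every other continuous, strictly increasing generator, this fails in normal-form games with three rows, by an unbounded factor in gain; and (3) for the counterfactual logit response, it fails as badly as possible once the opponent moves twice. For every $\varepsilon>0$ there is a game with payoffs in $[0,1]$ in which, at all sufficiently high rationalities, QSE earns at most $\varepsilon$ and a periodic strategy earns at least $1-\varepsilon$. Results (2) and (3) hold for every memory kernel, provided the rational player knows the opponent's model.

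## 1 Introduction

The quantal response model describes players who prefer better actions but do not always choose them (McKelvey and Palfrey 1995, 1998). The optimal commitment against such a player, QSE, has been studied in security games (Yang, Ordóñez, and Tambe 2012) and in normal-form games (Černý et al. 2020). Milec et al. (2021) brought it to extensive-form games through the counterfactual logit quantal response (CLQR), and contrasted it with the quantal Nash equilibrium (QNE). They defend the assumption that the opponent knows the commitment on the ground that he can learn it from play.

If the opponent really learns from play, the rational player need not keep her strategy fixed. We therefore ask **whether QSE is the most one can extract from a quantal opponent who learns the strategy he responds to.**

In zero-sum games, earlier work suggests that there is little more to extract. An opponent with $n$ actions who logit-responds with rationality $\lambda$ to the running average concedes at most $(\ln n)/\lambda$ above the value of the game (Fudenberg and Levine 1995). Against replicator dynamics, a constant strategy is optimal (Assos, Dagan, and Daskalakis 2024). Alternating play earns a surplus against discrete-time no-regret learners (Su and Vlatakis-Gkaragkounis 2026), but the surplus is bounded by their regret. Constant per-round advantages are known in general-sum games (Deng, Schneider, and Sivan 2019), and sliding-window learners can be forced into regret of about $1/18$ per round (Schneider and Vodrahalli 2024). The model closest to ours is that of Hebbar and Langbort (2024), who give regret bounds for a leader facing quantal followers with memory. To our knowledge, the optimal long-run payoff has not been compared with the QSE value.

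Our contributions are: **1)** We prove that QSE gives the exact long-memory value against a logit opponent who moves at most once and has a log-convex memory. In this setting, QNE and QSE are the impatient and patient ends of one family of strategies. **2)** We show that logit is the only continuous, strictly increasing generator for which QSE gives that value in all zero-sum normal-form games. **3)** Our main result concerns CLQR. Adding a side game with arbitrarily small stakes lets the rational player dictate, in almost every round, which best response a sufficiently rational long-memory opponent plays. She can then win almost every round of matching pennies or hide-and-seek. No memory kernel prevents this, and neither does the running average.

Several ideas we use are known. The first result telescopes a log-sum-exp potential, as Assos, Dagan, and Daskalakis (2024) do, using a convexity inequality of the type introduced by Zames and Falb (1968). Hofbauer and Sandholm (2002) showed that logit is the only canonical rule that arises from perturbed optimization. The role of integrability in regret bounds goes back to Hart and Mas-Colell (2001), and circulation arguments appear in other settings in Soleymani, Farina, and Jaillet (2026) and Overman (2026). The third result amplifies the fact that logit averaging is not a non-expansion (Asadi and Littman 2017).

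## 2 Background

### Two-player zero-sum games

We consider finite zero-sum normal-form games (NFGs) and extensive-form games (EFGs) with perfect recall. The rational *leader* is $\vartriangle$, and the quantal *follower* is $\triangledown$. The leader's strategies form a polytope $X$, the convex hull of her pure plans. It is a simplex in an NFG and the set of realization plans in an EFG. When she has a single hidden move, we may instead represent her actions by points on which all payoffs depend affinely. The value of the game for the leader is $\mathrm{val}$, and the *gain* of a strategy is its payoff minus $\mathrm{val}$.

The *counterfactual value* $v(b,I,a)$ is the follower's payoff from taking action $a$ in his information set $I$ and then continuing with his strategy. Each history in $I$ is weighted by the probability that chance and the leader's strategy $b\in X$ reach it.

### Quantal response model

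A *generator* is a continuous, strictly increasing function $q:\mathbb R\to(0,\infty)$. The response $QR(b)$ plays $a$ in $I$ with probability

$$\frac{q(v(b,I,a))}{\sum_{a'}q(v(b,I,a'))},$$

where the values are computed backwards, using the same rule at later information sets. The generator is *logit* if $q(u)=ce^{\lambda u}$ with $c,\lambda>0$, and the response is then CLQR.

In all our counterexamples, there is no chance and the leader has one hidden move. Counterfactual values are then ordinary expected payoffs, so CLQR coincides with the logit agent quantal response of McKelvey and Palfrey (1998).

### One-sided quantal equilibria

Write

$$U(x,b)=u_\vartriangle(x,QR(b)),\qquad F(x)=U(x,x).$$

The function $U$ is continuous, and it is affine in $x$. Following Milec et al. (2021), $\sigma$ is a *QSE* if it maximizes $F$, and a *QNE* if it maximizes $U(\cdot,\sigma)$. The QSE value is $V^{QSE}=\max_X F$, and $V^{QSE}\ge \mathrm{val}$.

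## 3 Quantal Opponents Who Learn

Our follower uses weighted fictitious play (Cheung and Friedman 1997) with general weights.

**Definition 1.** A *memory kernel* is a probability density $k$ on $(0,\infty)$. For a *memory length* $N$, let $w_j=\int_{(j-1)/N}^{j/N}k$. In round $t\ge1$, the leader chooses a pure plan $x_t$, and the follower plays $QR(b_t)$, where

$$b_t=\sum_{j\ge1}w_jx_{t-j}.$$

Here $x_t$ equals a fixed prior in $X$ for $t\le0$. The follower observes $x_t$ after the round. The *learning value* $V_N$ is the supremum, over the leader's repeated-game strategies, of

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,U(x_t,b_t).$$

We write $V_\infty=\liminf_{N\to\infty}V_N$.

A short memory can be exploited simply by alternating actions. The limit $N\to\infty$ removes this effect and lets the follower learn any fixed strategy exactly. We take it with the game and the generator fixed. The leader knows $q$, $k$, and $N$.

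Our lower bounds use strategies that ignore the follower's past actions. A *periodic path* is a periodic function $x:\mathbb R\to X$ with finitely many Lipschitz pieces per period. Let $(k*x)(s)=\int_0^\infty k(a)x(s-a)\,da$, and let $\langle\cdot\rangle$ denote the average over a period.

**Lemma 1.** *For every periodic path $x$, we have $V_\infty\ge\langle U(x,k*x)\rangle$. In particular, $V_\infty\ge V^{QSE}$.*

Full proofs of all results are in the appendix.

## 4 Exploiting a Learning Opponent

We first consider followers who make one decision, and then followers who decide sequentially.

### Learning opponents in normal-form games

Our positive result covers NFGs and, more generally, EFGs in which the follower moves at most once on every play. In these games, $v(b,I,a)$ is linear in $b$. Let $\Delta_I$ be the difference between the largest and smallest values of $v(b,I,a)$ over $b\in X$ and actions $a$, and let $\Delta^2=\sum_I\Delta_I^2$. In an NFG, $\Delta$ is the payoff range.

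A kernel is *log-convex* if it is positive and $\ln k$ is convex. Examples are $e^{-a}$ and $\alpha(1+a)^{-\alpha-1}$ with $\alpha>0$.

**Theorem 1.** *Consider a zero-sum game in which the follower moves at most once on every play. If the generator is logit and the kernel is log-convex, then*

$$V_N\le V^{QSE}+\tfrac12\lambda\Delta^2w_1 .$$

*Consequently, $V_N\to V^{QSE}$.*

*Proof (Sketch).* Let $u_0(b)$ be the leader's payoff from plays on which the follower does not move. The function

$$S(b)=u_0(b)-\frac1\lambda\sum_I\ln\sum_a e^{\lambda v(b,I,a)}\tag{1}$$

is concave, and $U(x,b)=F(b)+\nabla S(b)\cdot(x-b)$. The second term is the profit from surprising the follower. Up to a one-round delay, log-convexity bounds it by a nonnegative combination of increments of $S$, which telescope. ∎

The same argument connects the two solution concepts of Milec et al. Let $H(b)$ be the sum of the entropies of $QR(b)$ over the follower's information sets, so that $F=S+H/\lambda$.

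**Proposition 2.** *Under the assumptions of Theorem 1, let $\delta\in(0,1)$ and $\kappa=\sum_j w_j\delta^{j-1}$. Let $\sigma$ maximize $S+\kappa H/\lambda$ over $X$, and suppose that the follower's prior is $\sigma$. Then every sequence of plans satisfies*

$$(1-\delta)\sum_{t\ge1}\delta^{t-1}U(x_t,b_t)\le F(\sigma)+\tfrac12\lambda\Delta^2w_1,$$

*and independent sampling from $\sigma$ earns $F(\sigma)-o(1)$ in expectation as $N\to\infty$. At $\kappa=0$, the maximizers of $S+\kappa H/\lambda$ are exactly the QNEs. At $\kappa=1$, they are exactly the QSEs.*

Thus QNE is a steady state for a leader whose horizon is much shorter than the follower's memory, and QSE is one for a leader whose horizon is much longer.

Theorem 1 does not extend to any other generator.

**Theorem 3.** *Let $q$ be a generator that is not logit. There are constants $\gamma,M>0$ and zero-sum NFGs $G_C$, $C>1$, with three rows, a fixed number of columns, and payoffs of size $O(C)$, such that*

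$$-M\le\mathrm{val}\le V^{QSE}\le M,\qquad\text{but}\qquad V_\infty\ge\gamma C-M$$

*for every memory kernel.*

*Proof (Sketch).* A non-logit follower reacts when the same amount is added to the payoffs of two actions. The leader steers him with an oscillating common payment of mean zero, and times a bet on the two actions to his reaction. Four extra columns keep every fixed strategy from earning more than $M$. ∎

Hence, for any log-convex kernel, $V_\infty=V^{QSE}$ holds in all zero-sum NFGs if and only if the generator is logit.

### Learning opponents in extensive-form games

As $\lambda\to\infty$, the loss of CLQR relative to a best response tends to zero, and so does the gain of QSE. The gain against a learner need not vanish.

**Example 1.** The leader secretly picks $z\in\{\pm1\}^2$. The follower either exits and receives $z_2$, or enters and then chooses between $z_1$ and $-z_1$. Here $\mathrm{val}=0$. Each binary logit choice loses at most $(\ln 2)/\lambda$, so $V^{QSE}\le(2\ln2)/\lambda$.

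At the belief $\xi/\lambda$, the follower enters with probability $p=(1+e^{\xi_2-\xi_1\tanh\xi_1})^{-1}$. Against $z$ he earns $z\cdot Y(\xi)$, where $Y=(p\tanh\xi_1,\,1-p)$ and

$$\partial_1Y_2-\partial_2Y_1=-p(1-p)\,\xi_1/\cosh^2\xi_1 .$$

On the rectangle $[0,2]\times[-1,3]$, we have $\int_{-1}^3p(1-p)\,d\xi_2>2/3$ and $\int_0^2\xi_1\cosh^{-2}\xi_1\,d\xi_1>3/5$. By Green's theorem, the counterclockwise circulation of $Y$ around the rectangle is below $-2/5$.

Let $\xi(\cdot)$ traverse this boundary, of length 12, at unit speed. For $\lambda>3$, put $b(s)=\xi((\lambda-3)s)/\lambda$ and $x=b+b'$. Then $x(s)\in[-1,1]^2$, and $k*x=b$ for $k(a)=e^{-a}$. For this kernel, Lemma 1 gives

$$V_\infty\ge\frac{1-3/\lambda}{30}-\frac3\lambda\ge\frac1{30}-\frac4\lambda .$$

The effect can be made much larger. Let $A$ be the leader's payoff matrix in a zero-sum NFG, and let $BR(\sigma)$ be the set of columns minimizing $(\sigma^\top A)_j$.

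**Definition 2.** The *tie-breaking value* of $A$ is

$$V^{tie}(A)=\max_\sigma\sum_i\sigma_i\max_{j\in BR(\sigma)}A_{ij}.$$

The maximum exists by upper semicontinuity. It is what the leader would earn if she could break the follower's ties *after drawing her own action*. In matching pennies or rock-paper-scissors, she would win every round.

**Theorem 4.** *Let $A\in[0,1]^{m\times n}$ and $\varepsilon\in(0,1)$. There are a number $\lambda_0$ and a zero-sum EFG, consisting of $A$ and a side game with payoffs in $[-\varepsilon,\varepsilon]$, such that for CLQR with any $\lambda\ge\lambda_0$ and for every memory kernel,*

$$V^{QSE}\le\mathrm{val}(A)+2\varepsilon\qquad\text{and}\qquad V_\infty\ge V^{tie}(A)-4\varepsilon .$$

*The leader has one hidden move, and there is no chance. One can also require either (a) that the size of the game and $\lambda_0$ are polynomial in $m$, $n$, and $1/\varepsilon$, or (b) that the follower moves exactly twice.*

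*Proof (Sketch).* Below each column we attach a *switch*, a decision tree whose quantal value changes greatly when one of its leaves changes slightly. The leader cycles through her rows so quickly that the follower's belief about them barely moves. At the same frequency, she uses small side bets to turn on the switch of the column she currently wants. We choose the highest frequency at which the kernel still transmits enough of these bets. Every harmonic of the row cycle is then damped at least as strongly as the bets, and the switches amplify only the bets. ∎

Applying the theorem to hide-and-seek gives the largest possible gap.

**Corollary 5.** *For every $\varepsilon>0$, there is a zero-sum EFG with leader payoffs in $[0,1]$, in which the follower moves twice, such that $V^{QSE}\le\varepsilon$ and $V_\infty\ge1-\varepsilon$ for CLQR with every sufficiently large $\lambda$ and every memory kernel.*

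Nor does it help the follower to remember everything.

**Corollary 6.** *In the games of Theorem 4, suppose that the follower plays CLQR to the running average $b_t=\frac1{t-1}\sum_{r=1}^{t-1}x_r$ for $t\ge2$. For every sufficiently large $\lambda$, the leader has a strategy whose expected average payoff has limit inferior at least $V^{tie}(A)-5\varepsilon$.*

### Summary of the results

| Generator | Follower's moves | Memory kernel | Learning value |
|---|---|---|---|
| Logit | At most one | Log-convex | Equals $V^{QSE}$ in every zero-sum game |
| Any other | One | Any | Gain can exceed the QSE gain by an unbounded factor |
| Logit, large $\lambda$ | Two | Any | Can exceed $V^{QSE}$ by almost the whole payoff range |

## 5 Conclusion

Learning by observation justifies QSE against a logit opponent who makes one decision and has a long, log-convex memory. The justification fails for every other generator, and it fails for CLQR as soon as decisions are sequential. There, an opponent who is almost perfect against every fixed strategy may lose almost every round to a periodic one.

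The cause is that CLQR evaluates each subtree by its own noisy play in that subtree. A follower who makes one logit choice among complete plans falls under Theorem 1, applied to the normal form. These two models thus behave very differently under learning, although both approach a best response as $\lambda\to\infty$.

Our counterexamples are constructed games, and the leader knows the opponent's model. It remains open how large the gap is in games such as poker, and how hard it is to compute $V_\infty$.

## Appendix: Proofs

Let $\hat k(\omega)=\int_0^\infty k(a)e^{-\mathrm i\omega a}\,da$. This function is continuous, satisfies $\hat k(0)=1$ and $|\hat k(-\omega)|=|\hat k(\omega)|$, and tends to zero at infinity by the Riemann–Lebesgue lemma. Hence, for every $\eta\in(0,1)$, there is a largest $\omega>0$ with $|\hat k(\omega)|=\eta$. Writing $\hat k(\omega)=\eta e^{\mathrm i\theta}$, we have

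$$k*\cos(\omega s+\alpha)=\eta\cos(\omega s+\alpha+\theta),\qquad |\hat k(\omega')|\le\eta\ \text{ whenever }|\omega'|\ge\omega.\tag{2}$$

### Proof of Lemma 1

In round $t$, the leader independently draws a pure plan with mean $x(t/N)$. Put $x^N(s)=x(\lfloor Ns\rfloor/N)$. Then

$$(k*x^N)(t/N)=\sum_{j\ge1}w_j\,x((t-j)/N).$$

This differs from $\mathbb E b_t$ only in the terms with $j\ge t$, whose total weight vanishes as $t\to\infty$.

We have $\|x^N-x\|=O(1/N)$ outside a set of measure $O(1/N)$ in each period. Since $k$ is integrable and $X$ is bounded, $k*x^N\to k*x$ uniformly. By independence,

$$\mathbb E\|b_t-\mathbb Eb_t\|^2\le\operatorname{diam}(X)^2\max_jw_j,\tag{3}$$

and the right-hand side tends to zero as $N\to\infty$.

Let $\Pi(s)=U(x(s),(k*x)(s))$. The plan $x_t$ is independent of $b_t$, and $U$ is uniformly continuous and affine in its first argument. Therefore

$$\lim_{N\to\infty}\limsup_{t\to\infty}\big|\mathbb E\,U(x_t,b_t)-\Pi(t/N)\big|=0.$$

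The function $\Pi$ is periodic and Riemann integrable, so its long-run averages on the grid of step $1/N$ tend to $\langle\Pi\rangle$. This proves the first claim. A constant path at a QSE gives the second. ∎

### Proof of Theorem 1

We use the following theorem of Kaluza (1928). If $a_0=1$, $a_j>0$, and $a_j^2\le a_{j-1}a_{j+1}$ for all $j\ge1$, then the numbers $f_i$ defined by $a_j=\sum_{i=1}^jf_ia_{j-i}$, $j\ge 1$, are nonnegative.

**A recursion for the belief.** Log-convexity of $k$ and the Cauchy–Schwarz inequality give $w_{j+1}^2\le w_jw_{j+2}$. Kaluza's theorem, applied to $a_j=w_{j+1}/w_1$, yields $f_i\ge0$ with

$$w_{j+1}=\sum_{i=1}^jf_iw_{j+1-i}\qquad(j\ge1).$$

Summing over $j$ gives $\sum_if_i=1-w_1$. Substituting into the definition of the belief gives $b_{t+1}=w_1x_t+\sum_if_ib_{t+1-i}$, where $b_t$ is the prior for $t\le1$. Equivalently,

$$w_1(x_t-b_{t+1})=\sum_{i\ge1}f_i\,(b_{t+1}-b_{t+1-i}).\tag{4}$$

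**Telescoping.** Let $p_I(a\mid b)$ be the logit probabilities. Since the follower moves at most once,

$$U(x,b)=u_0(x)-\sum_I\sum_ap_I(a\mid b)\,v(x,I,a).$$

Differentiating (1) shows that

$$U(x,b)=F(b)+\nabla S(b)\cdot(x-b).\tag{5}$$

Put $s_t=S(b_{t+1})-S(b_1)$, which is zero for $t\le0$. Concavity gives $\nabla S(b)\cdot(b-b')\le S(b)-S(b')$. Combining this with (4) and (5), we obtain

$$U(x_t,b_{t+1})\le F(b_{t+1})+\frac1{w_1}\sum_{i\ge1}f_i\,(s_t-s_{t-i}).\tag{6}$$

The sum $\sum_{t=1}^T(s_t-s_{t-i})$ has absolute value at most $\min(i,T)\sup_t|s_t|$. By dominated convergence, the time average of the last term in (6) tends to zero, uniformly over all sequences of plans. The first term is at most $V^{QSE}$.

**The delay of one round.** An integrable log-convex function is nonincreasing, so $w_j\ge w_{j+1}$. Hence

$$b_{t+1}-b_t=w_1x_t-\sum_{j\ge1}(w_j-w_{j+1})x_{t-j}=w_1(x_t-x')$$

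for some $x'\in X$. The derivative of $U(x_t,\cdot)$ in this direction, at any $b$, is

$$-\lambda w_1\sum_I\operatorname{Cov}_{a\sim p_I(\cdot\mid b)}\big(v(x_t,I,a),\ v(x_t,I,a)-v(x',I,a)\big).$$

The two standard deviations are at most $\Delta_I/2$ and $\Delta_I$. Thus

$$|U(x_t,b_t)-U(x_t,b_{t+1})|\le\tfrac12\lambda\Delta^2w_1.\tag{7}$$

Averaging (6) and using (7) proves the upper bound. Since $w_1\to0$, Lemma 1 gives the limit. ∎

### Proof of Proposition 2

Write $\mathcal D[g_t]=(1-\delta)\sum_{t\ge1}\delta^{t-1}g_t$. Because $s_t=0$ for $t\le0$, we have $\mathcal D[s_{t-i}]=\delta^i\mathcal D[s_t]$. The recursion for the weights gives $\kappa=w_1+\kappa\sum_if_i\delta^i$, and therefore

$$\frac1{w_1}\sum_if_i(1-\delta^i)=\frac{1-\kappa}\kappa .$$

Applying $\mathcal D$ to (6), with $b_1=\sigma$, yields

$$\mathcal D[U(x_t,b_{t+1})]\le\mathcal D\Big[F(b_{t+1})+\frac{1-\kappa}\kappa\big(S(b_{t+1})-S(\sigma)\big)\Big]\le F(\sigma).$$

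The last inequality holds because $\sigma$ maximizes $\kappa F+(1-\kappa)S=S+\kappa H/\lambda$. Together with (7), this proves the upper bound.

Under independent sampling from $\sigma$, every $b_t$ has mean $\sigma$. By (3), the expected payoff is $F(\sigma)-o(1)$, uniformly over rounds.

By concavity, a strategy $\sigma$ maximizes $S$ if and only if $\nabla S(\sigma)\cdot(x-\sigma)\le0$ for all $x\in X$. By (5), this is the QNE condition. At $\kappa=1$, the objective is $F$. ∎

### Proof of Theorem 3

**A common payment that moves the follower.** For $\beta\in\mathbb R^2$, let

$$P(\beta)=\frac{q(\beta_1)}{q(\beta_1)+q(\beta_2)}.$$

Suppose that $u\mapsto P(u+d,u)$ were constant for every $d$. Then $q(u+d)q(0)=q(u)q(d)$ for all $u$ and $d$, and continuity would make $q$ logit. So $f(u)=P(u+d,u)$ is nonconstant for some $d$.

We claim that there are $u^*\in\mathbb R$ and $r>0$ with

$$c_1:=\big\langle\cos\tau\,f(u^*+r\cos\tau)\big\rangle\ne0,$$

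where the average is over $\tau$. Otherwise, all such averages would also vanish for every smooth mollification $g$ of $f$. Dividing by $r$ and letting $r\to0$ would give $g'\equiv0$, so $f$ would be constant.

Put $\beta^0=(u^*+d,u^*)$. For real $h$ and $\theta$, define

$$y_\theta(\tau)=r\cos(\tau-\theta)\,(1,1)+h\cos\tau\,(1,0),\qquad \beta_\theta(\tau)=\beta^0+y_\theta(\tau+\theta).$$

Let $Y^0=(P,1-P)$. Its coordinates sum to one, so the common term averages to zero, and

$$\big\langle y_\theta\cdot Y^0(\beta_\theta)\big\rangle=h\,\big\langle\cos\tau\,P(\beta_\theta(\tau))\big\rangle=h\,(c_1+o(1))$$

as $h\to0$, uniformly in $\theta$. Fix a small $h$ whose sign is opposite to that of $c_1$. Then there is $\gamma>0$ with

$$\big\langle y_\theta\cdot Y^0(\beta_\theta)\big\rangle\le-2\gamma\quad\text{for all }\theta.\tag{8}$$

Let $\rho=\sqrt2\,r+|h|$. Then $\|y_\theta\|\le\rho$, and every loop $\beta_\theta$ lies in the disc $\Omega$ of radius $\rho$ around $\beta^0$.

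**The columns.** Each column is given by the follower's payoff $u_j(z)$, an affine function of the leader's point $z\in\mathbb R^2$. We take $K$ copies of $z_1$, $K$ copies of $z_2$, and the four columns $\pm Wz_1-E$ and $\pm Wz_2-E$. The parameters $K,W,E>0$ are chosen below. Define

$$Y(\beta)=\frac{\sum_jq(u_j(\beta))\,\nabla u_j}{\sum_jq(u_j(\beta))},$$

so that

$$U(z,\beta)=U(\beta^0,\beta)-(z-\beta^0)\cdot Y(\beta).\tag{9}$$

Let $q_-=\lim_{u\to-\infty}q(u)\ge0$. The gradients of the four extra columns sum to zero. Hence, for fixed $K$ and $W$, as $E\to\infty$, the field $Y$ converges uniformly on $\Omega$ to

$$\frac{K\,(q(\beta_1),q(\beta_2))}{K(q(\beta_1)+q(\beta_2))+4q_-}.$$

First choose $K$ so that this limit is within $\gamma/(2\rho)$ of $Y^0$ on $\Omega$. Next choose $W>2Kq(0)/(q(1)-q(0))$. Finally choose $E$ so that $\|Y-Y^0\|\le\gamma/\rho$ on $\Omega$. By (8),

$$\big\langle y_\theta\cdot Y(\beta_\theta)\big\rangle\le-\gamma\quad\text{for all }\theta.\tag{10}$$

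**Fixed strategies earn a bounded amount.** The follower's payoff $-F(z)$ has the sign of

$$\sum_ju_jq(u_j)=\sum_ju_j\,(q(u_j)-q(0))+q(0)\sum_ju_j,$$

where $u_j=u_j(z)$. Every term of the first sum on the right is nonnegative, and one column has payoff $W\|z\|_\infty-E$. When this payoff is at least 1, the expression is at least

$$(W\|z\|_\infty-E)(q(1)-q(0))-q(0)(2K\|z\|_\infty+4E).$$

By the choice of $W$, this is positive for large $\|z\|_\infty$. So the continuous function $F$ is bounded above on $\mathbb R^2$. Choose $M>0$ that bounds both $F$ and $\max_j|u_j(\beta^0)|$ from above.

**The rows.** The rows of $G_C$ are the vertices of an equilateral triangle whose incircle has center $\beta^0$ and radius $C\rho$. All payoffs are $O(C)$. Playing $\beta^0$ shows that $\mathrm{val}\ge-M$, and the previous step shows that $V^{QSE}\le M$.

Given a kernel, take $\omega$ and $\theta$ from (2) with $\eta=1/C$. The path $x(s)=\beta^0+Cy_\theta(\omega s)$ stays in the triangle, and $(k*x)(s)=\beta_\theta(\omega s)$. Lemma 1, (9), and (10) give $V_\infty\ge\gamma C-M$. ∎

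### Proof of Theorem 4

Consider a decision tree of the follower with one *top* leaf of variable payoff $\zeta$ and constant payoffs at the other leaves. Let $B(\zeta)$ be his expected payoff when he uses the logit rule with $\lambda=1$ at every node. The tree is a *switch of height $L$* if

$$B(\zeta)-B(\zeta')\ge L\qquad\text{whenever }\zeta\ge1\text{ and }\zeta'\le-1.$$

**Lemma 2.** *For every integer $L\ge1$, there is (a) a switch of height $L$ with $12L$ binary decisions and constant payoffs of size $O(L)$, and (b) a switch of height $L$ with a single decision.*

*Proof.* Let $\varphi(g)=1/(1+e^{-g})$.

(a) Put $D=12L$. Node 0 is the top leaf. At node $d\in\{1,\dots,D\}$, the follower either stops and receives $r_d=-2-(d-1)/4$, or moves to node $d-1$. The root is node $D$. Let $B_d$ be the value of node $d$, and let $g_d=B_{d-1}-r_d$. Then $g_1=\zeta+2$, and

$$B_d=r_d+g_d\varphi(g_d)=B_{d-1}-g_d\varphi(-g_d),\qquad g_{d+1}=g_d\varphi(g_d)+\tfrac14 .$$

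For $g\le1$, we have $g\varphi(g)\le\varphi(1)<3/4$. If $\zeta\le-1$, induction therefore gives $g_d\le1$ for all $d$, and

$$B_D\le r_D+\tfrac34=-1-D/4.$$

For $g\ge3$, we have $g\varphi(-g)\le ge^{-g}\le3e^{-3}<1/6$. If $\zeta\ge1$, induction gives $g_{d+1}\ge g_d-\frac16+\frac14\ge3$, and

$$B_D\ge1-D/6.$$

The two bounds differ by at least $D/12=L$.

(b) Put $K=\lceil e^{3L}\rceil$ and $\ell=\ln K$. The follower chooses among the top leaf and $K$ leaves of payoff $-\ell$. Then $B(\zeta)+\ell=(\zeta+\ell)\varphi(\zeta)$. This is at least $2\ell/3$ for $\zeta\ge1$ and at most $\ell/3$ for $\zeta\le-1$. The difference is at least $\ell/3\ge L$. ∎

**The game.** Set

$$c=(n/\varepsilon)^2,\qquad L=\lceil4(n/\varepsilon)^4\rceil .$$

Take either switch of height $L$ from Lemma 2. Let $R>0$ be the largest absolute value of its constant payoffs.

The leader secretly chooses a row $i$ and a signed unit vector $z=(z_0,\dots,z_n)\in\{\pm e_0,\dots,\pm e_n\}$. Her strategy set is thus the product of the simplex of rows and the unit $\ell_1$-ball. The follower chooses a column $j$ and then plays a copy of the switch. His payoff is

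$$\begin{cases}-A_{ij}+\varepsilon z_j&\text{at the top leaf,}\\ -A_{ij}+\varepsilon z_0\,r/R&\text{at a leaf whose constant payoff in the switch is }r.\end{cases}$$

The side payments lie in $[-\varepsilon,\varepsilon]$. Let $\Lambda$ be the number of leaves in the follower's whole decision tree, and set

$$\lambda_0=\max\{2(nc+R),\Lambda\}/\varepsilon .$$

The two switches of Lemma 2 give properties (a) and (b), respectively. Fix $\lambda\ge\lambda_0$.

**Fixed strategies.** A logit average of $d$ numbers equals their log-sum-exp, $\lambda^{-1}\ln\sum_a e^{\lambda v_a}$, minus $1/\lambda$ times the entropy of the choice. It is therefore at least their maximum minus $(\ln d)/\lambda$. Apply this bound along the path to a best leaf. Since $\sum\ln d\le\sum(d-1)\le\Lambda$ along any path, CLQR loses at most $\Lambda/\lambda\le\varepsilon$ relative to that leaf.

Against any fixed strategy, some column holds the leader to at most $\mathrm{val}(A)$ in $A$. Every leaf below that column gives the follower at least $-\mathrm{val}(A)-\varepsilon$. Hence $V^{QSE}\le\mathrm{val}(A)+2\varepsilon$.

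**The periodic path.** Choose $\sigma$ and columns $j(i)\in BR(\sigma)$ with $\sum_i\sigma_iA_{i,j(i)}=V^{tie}(A)$. Divide the circle of phases $\tau$ into arcs of lengths $2\pi\sigma_i$, placing rows with the same $j(i)$ next to each other. Let $i(\tau)$ be the row at phase $\tau$.

The phases with $j(i(\tau))=j$ form one arc $J_j$. Let $2\pi\rho_j$ be its length and $\mu_j$ its midpoint, chosen arbitrarily if the arc is empty or the whole circle. The function

$$\zeta_j(\tau)=c\,\big(\cos(\tau-\mu_j)-\cos\pi\rho_j\big)$$

is nonnegative on $J_j$ and nonpositive elsewhere.

Given a kernel, take $\omega$ and $\theta$ from (2) with $\eta=2nc/(\varepsilon\lambda)<1$. At time $s$, with phase $\tau=\omega s$, the leader plays row $i(\tau)$ and

$$z_0=\frac R{\varepsilon\lambda},\qquad z_j=\frac{\cos(\tau-\mu_j-\theta)}{2n}-\frac{c\cos\pi\rho_j}{\varepsilon\lambda}\quad(1\le j\le n).$$

This is feasible, since $\|z\|_1\le\frac12+\frac{nc+R}{\varepsilon\lambda}\le1$. By (2),

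$$\varepsilon\lambda\,(k*z_0)=R,\qquad\varepsilon\lambda\,(k*z_j)(s)=\zeta_j(\tau).$$

Let $a_j(s)=A_{i(\omega s),j}$, and write $(k*a_j)(s)=(\sigma^\top A)_j+\chi_j(s)$.

Multiplying all believed payoffs by $\lambda$ reduces the response to the case $\lambda=1$. The leaves below column $j$ then carry the payoffs of the switch with top payoff $\zeta_j(\tau)$, all shifted by $-\lambda(k*a_j)(s)$. A common shift does not affect logit choices. So the follower picks column $j$ with probability proportional to $e^{Q_j}$, where

$$Q_j=-\lambda(\sigma^\top A)_j-\lambda\chi_j(s)+B(\zeta_j(\tau)).\tag{11}$$

**Most phases are good.** Call a phase *good* if $|\zeta_j|\ge1$ and $|\lambda\chi_j|\le L/4$ for every $j$.

For $\tau,\tau'\in[0,\pi]$, we have

$$|\cos\tau-\cos\tau'|\ge1-\cos(\tau-\tau')\ge2(\tau-\tau')^2/\pi^2.$$

So a cosine lies in a given interval of length $2/c$ for at most a fraction $c^{-1/2}=\varepsilon/n$ of the phases. The first condition therefore fails, for some $j$, on at most a fraction $\varepsilon$ of the phases.

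The function $a_j$ has values in $[0,1]$ and mean $(\sigma^\top A)_j$. Its nonconstant Fourier modes have frequencies that are nonzero multiples of $\omega$. Parseval's identity and the second part of (2) give

$$\langle(\lambda\chi_j)^2\rangle\le\lambda^2\eta^2/4=(n/\varepsilon)^6.$$

Since $L/4\ge(n/\varepsilon)^4$, Chebyshev's inequality shows that $|\lambda\chi_j|>L/4$ on at most a fraction $(\varepsilon/n)^2$ of the phases. Summing over $j$, the second condition also fails on at most a fraction $\varepsilon$. Thus at least a fraction $1-2\varepsilon$ of the phases are good.

**The payoff.** At a good phase, let $j^*=j(i(\tau))$. Then $\zeta_{j^*}\ge1$, and $\zeta_j\le-1$ for every $j\ne j^*$. Moreover, $(\sigma^\top A)_{j^*}\le(\sigma^\top A)_j$ because $j^*\in BR(\sigma)$. By (11),

$$Q_{j^*}-Q_j\ge L-L/2=L/2 .$$

The follower therefore chooses a column other than $j^*$ with probability at most $ne^{-L/2}\le2n/L\le\varepsilon$.

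Including the side payment, the leader earns at least $A_{i(\tau),j(i(\tau))}-2\varepsilon$ at a good phase and at least $-\varepsilon$ at any phase. Her average payoff is at least $V^{tie}(A)-4\varepsilon$, and Lemma 1 completes the proof. ∎

### Proof of Corollary 5

We may assume $\varepsilon<1$. Let $\varepsilon'=\varepsilon/5$, and let $A$ be the identity matrix of order $n=\lceil1/\varepsilon'\rceil$. Then $\mathrm{val}(A)=1/n\le\varepsilon'$. Every column is a best response to the uniform strategy, so $V^{tie}(A)=1$.

Theorem 4(b) gives a game with leader payoffs in $[-\varepsilon',1+\varepsilon']$ in which $V^{QSE}\le3\varepsilon'$ and $V_\infty\ge1-4\varepsilon'$. Replace each leader payoff $u$ by $(u+\varepsilon')/(1+2\varepsilon')$. The shift does not affect CLQR, and the scaling is absorbed into $\lambda$. In the new game, $V^{QSE}\le4\varepsilon'$ and $V_\infty\ge1-5\varepsilon'$. ∎

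### Proof of Corollary 6

Take the path $x$ constructed in the proof of Theorem 4 for $k(a)=e^{-a}$, and let $\Pi=U(x,k*x)$. Both $x$ and $\Pi$ are periodic and piecewise Lipschitz. Any such function $g$ has variation $O(\ln t)$ on $[0,\ln t]$. Hence, as $t\to\infty$,

$$\frac1{t-1}\sum_{r=1}^{t-1}g(\ln r)=\frac1t\int_0^tg(\ln y)\,dy+o(1)=(k*g)(\ln t)+o(1).\tag{12}$$

In round $t$, the leader independently draws a pure plan with mean $x(\ln t)$. By (12), the belief $b_t$ has mean $(k*x)(\ln t)+o(1)$, and its variance is $O(1/t)$. Her expected payoff in that round is therefore $\Pi(\ln t)+o(1)$. Applying (12) to $\Pi$, her expected average payoff up to round $T$ is $(k*\Pi)(\ln T)+o(1)$.

Let $T_0=2\pi/\omega$ be the period. Wrapped around $[0,T_0)$, the kernel has density

$$\frac{e^{-a}}{1-e^{-T_0}}\ge\frac{e^{-T_0}}{T_0}.$$

The range of $\Pi$ has length at most 3, so

$$k*\Pi\ge e^{-T_0}\langle\Pi\rangle+(1-e^{-T_0})\inf\Pi\ge\langle\Pi\rangle-3T_0 .$$

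For this kernel, $1+\omega^2=\eta^{-2}=(\varepsilon\lambda/(2nc))^2$. Thus $3T_0\le\varepsilon$ for all sufficiently large $\lambda$. Since $\langle\Pi\rangle\ge V^{tie}(A)-4\varepsilon$, the claim follows. ∎
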